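# A HUNT–STEIN THEOREM FOR THE FULL LINEAR GROUP IN PROBLEMS OF LOW RANK

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The standard procedures of multivariate analysis give the same answer whatever linear coordinates are used for the $p$ variables. Much of what is known about their optimality is known only in comparison with other procedures having this invariance. I shall ask how much is lost by the restriction when $p$ is large. In a wide class of problems, all but $\varepsilon$ of the loss can be made good by a number of extra observations which depends neither on $p$ nor on the sample size $n$.

Say that a problem has rank $k$ if, after an unknown linear transformation, all but $k$ of the variables are independent standard normal noise. The other $k$ may have any distribution of bounded kurtosis, and may be related in any way to responses or labels. Suppose there are finitely many actions, and that the loss lies between 0 and 1 and does not involve the unknown transformation. We shall prove that for every procedure based on $n$ observations there is a procedure based on $n+m$ observations, invariant under the full linear group, whose maximum risk is larger by at most $\varepsilon$. The number $m$ is bounded by a polynomial in $k$, the kurtosis, the number of actions and $1/\varepsilon$.

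For independent, identically distributed observations it follows that, in every dimension, the invariant and unrestricted minimax risks are within $2\varepsilon$ of each other at all but $m/\varepsilon$ sample sizes. The extra observations cannot be omitted, even for $k=2$ and arbitrarily large $n$, and their number must grow at least linearly with $k$.

The usual justification of invariance is the theorem of Hunt and Stein, which requires an amenable group (see Kiefer [12], Bondar and Milnes [2], and the history in Eaton and George [5]). Stein [19] showed that its conclusion is false for the full linear group. He pointed out that the classical procedures are still nearly optimum for fixed $p$ and large $n$, but warned that $n$ may have to be large compared with $p^3$, and remarked on the lack of a general theory.

The later positive results known to me concern particular normal models. Minimaxity of Hotelling's test was proved by Giri, Kiefer and Stein [7] in the simplest case and extended by Salaevskii [17]. Giri and Kiefer [6] and Schwartz [18] obtained local minimax properties. When $p$ is comparable with $n$, Johnstone and Onatski [10] found asymptotic power envelopes for the classical problems with alternatives of rank one, but within the class of invariant tests. Hoff [8] has described problems in which that class contains no useful test. The present theorem carries lower bounds for invariant procedures over to all procedures, without a parametric model for the $k$ variables and without any relation between $p$ and $n$.

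In section 2 we formulate the theorem, and in section 3 we give two examples which explain its form. The proof occupies the remaining sections. In section 4 we find prior distributions under which the non-invariant part of the data carries almost no information, provided $p$ or $n-p$ is a small fraction of $n$. Otherwise that part depends, to a good approximation, only on the position of an unknown $k$-dimensional subspace. This subspace often cannot be estimated at all. In section 5 we show that any one procedure is sensitive only to a bounded number of coordinates of the subspace. In section 6 we estimate these coordinates from the extra observations.

**2. Invariant decision problems of rank $k$.** A prime denotes transposition, $\langle A,B\rangle=\operatorname{tr}A'B$, and $\|A\|^2=\langle A,A\rangle$. A standard normal matrix has independent $N(0,1)$ entries. We write $W_d(q)$ for the $d$-dimensional Wishart distribution with $q$ degrees of freedom and identity covariance matrix. The letters $C,c$ denote positive absolute constants, not always the same.

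Let $1\le k\le p$ and $\kappa\ge3$. We observe a random element $U$ of any measurable space, and a $p\times n$ matrix

$$X=\theta\binom{Y}{G}.\tag{2.1}$$

Here $\theta$ is an unknown element of the group $\mathcal G$ of non-singular $p\times p$ matrices, $Y$ is $k\times n$, and $G$ is a standard normal matrix independent of $(Y,U)$. Of the joint distribution of $(Y,U)$ we assume only that

$$E\|\Lambda-I\|^2\le k^2\kappa/n,\qquad\text{where }\Lambda=YY'/n.\tag{2.2}$$

By $m$ *extra observations* we mean a $p\times m$ matrix $X^+$ of the form (2.1), with the same $\theta$, independent of $(Y,U,G)$. The columns of its upper block are to be independent copies of a vector $y$ satisfying

$$Eyy'=I,\qquad E(a'y)^4\le\kappa|a|^4\quad\text{for all }a\in\mathbb R^k.\tag{2.3}$$

No responses or labels are needed for the extra observations. We denote by $Q$ the distribution of $(Y,U)$ together with that of $y$.

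The principal case is that of *simple sampling*, in which the pairs (column of $Y$, component of $U$) are independent copies of a pair $(y,u)$. The first condition in (2.3) is then a normalization, which can be absorbed in $\theta$, and (2.2) follows because $E|y|^4\le k^2\kappa$. The following are examples.

(i) Regression on a centered normal vector with unknown covariance matrix, when the response depends in any way on $k$ linear combinations of the predictors. Here $\kappa=3$. This includes two jointly normal sets of variables with at most $k$ non-zero canonical correlations.

(ii) Normal populations with a common unknown covariance matrix and means in an unknown $k$-dimensional subspace. The labels may be observed, as in analysis of variance and discrimination, or unobserved, as in clustering. We can take $\kappa$ to be 3 divided by the smallest population proportion.

(iii) Two centered normal populations whose covariance matrices differ by a matrix of rank at most $k$, with $\kappa$ as in (ii).

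(iv) The model of non-Gaussian component analysis [1], with $y$ subject only to (2.3).

Condition (2.2) also allows fixed designs and dependent observations.

A procedure with $r$ actions is a measurable probability vector $\delta=(\delta_1,\dots,\delta_r)$ depending on $(X,U)$. A procedure $\delta^*$ which also depends on $X^+$ is *invariant* if $\delta^*(gX,gX^+,U)=\delta^*(X,X^+,U)$ for all $g\in\mathcal G$. Its behavior then does not depend on $\theta$.

**Theorem.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $1\le k\le p$, $\kappa\ge3$, $r\ge2$, $0<\varepsilon<1$, and*
$$m=\big\lceil(k\kappa r/\varepsilon)^C\big\rceil .$$
*To each $Q$ satisfying (2.2) and (2.3) one can assign a probability measure $\pi_Q$ on $\mathcal G$ so that the following holds. For every procedure $\delta$ with $r$ actions there is an invariant procedure $\delta^*$, using $m$ extra observations, such that for all these $Q$*

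$$E\sum_{a=1}^r\Big|E(\delta_a^*\mid Y,U)-\int E_\theta(\delta_a\mid Y,U)\,\pi_Q(d\theta)\Big|\le\varepsilon.\tag{2.4}$$

*No extra observations are needed if $p\ge n+k$, or if $k\le\min(p,n-p)\le\varepsilon^2n/(16k^2\kappa)$.*

Notice that $\delta^*$ does not depend on $Q$, and that $\pi_Q$ does not depend on $\delta$. For any loss $L(Q,Y,U,a)$ with values in $[0,1]$, (2.4) gives the inequality of risks

$$R(\theta,Q,\delta^*)\le\sup_{g\in\mathcal G}R(g,Q,\delta)+\varepsilon\qquad\text{for all }\theta,Q.\tag{2.5}$$

For tests it gives the conclusion of the Hunt–Stein theorem to within $\varepsilon$: the power of the invariant test lies between the infimum and the supremum of the power of the given test on each orbit.

The loss may also depend on unobserved variables which, jointly with $(Y,U)$, are independent of $G$ and $X^+$, since we can condition on $(Y,U)$. Thus prediction is included, by making the new point a column of $X$ and withholding its response. Because $\pi_Q$ is the same for all procedures, (2.5) holds with the same $m$ when any number of decisions, each with $r$ actions, are to be made and their losses averaged. An example is to decide, for every pair of observations, whether they belong to the same cluster.

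**Corollary.** *Under simple sampling, fix $p$, any family of distributions $Q$ satisfying (2.3), and a loss $L(Q,a)\in[0,1]$ with $r$ actions. Let $R_n$ be the minimax risk for $n$ observations, and $R_n^*$ the minimax risk among invariant procedures for $n$ observations. Then, with $m$ as in the theorem,*

$$R^*_{n+m}-\varepsilon\le R_n\le R_n^*\qquad\text{for all }n,\tag{2.6}$$

*and $R_n^*-R_n>2\varepsilon$ for at most $m/\varepsilon$ values of $n$.*

Indeed (2.6) follows from (2.5). The sequence $R_n^*$ is non-increasing and lies in $[0,1]$, so that $\sum_n(R_n^*-R^*_{n+m})\le m$. By (2.6), each exceptional $n$ contributes more than $\varepsilon$ to this sum.

It also follows that there is an absolute $c>0$ such that
$$R_n\ge R^*_{n+\lceil\sqrt n\rceil}-n^{-c}\qquad\text{whenever }k\kappa r\le n^c.$$
In this range, therefore, a limiting lower bound for invariant procedures which depends on the sample size only through $\lim p/n$ is a lower bound for all procedures.

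**3. Examples showing that extra observations are needed.** First take $n=p>k\ge2$. Let $U=(U_0,U_1)$ consist of two independent standard normal $k\times n$ matrices, and let the hypothesis $H_j$ be that $Y=U_j$. This is simple sampling with $\kappa=3$. The group is transitive on the non-singular $X$, and $U$ has the same distribution under both hypotheses. Thus an invariant test without extra observations has maximum probability of error at least $\frac12$.

Now let $v$ be the last column of $X^{-1}$. Accept the hypothesis $H_j$ for which the projection of $v$ on the row space of $U_j$ is shorter. We have $Yv=c_1$ and $Gv=c_2$, where $(c_1,c_2)$ is the last column of $\theta^{-1}$. Write $v=v_1+v_2$, with $v_1$ in the row space of $Y$ and $v_2$ orthogonal to it. Then $v_1$ is determined by $Y$, and $Gv_2=c_2-Gv_1$.

The restriction of $G$ to the orthogonal complement of that row space is a square standard normal matrix independent of $Gv_1$. Hence
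$$|v_2|^2=|c_2-Gv_1|^2/\chi_1^2,$$
with numerator and denominator independent. Given $Y$, if $v_1\ne0$, the numerator is $|v_1|^2$ times a non-central $\chi^2_{n-k}$. So for every $\theta$ the ratio $|v_1|^2/|v|^2$ is stochastically no larger than a beta variable with parameters $\frac12,\frac{n-k}2$.

The other matrix $U_j$ is independent of $(Y,G)$, and the corresponding ratio for it is an independent beta variable with parameters $\frac k2,\frac{n-k}2$. Therefore, as $n=p\to\infty$, the maximum probability of error is at most
$$P(\chi_1^2>\chi_k^2)+o(1),$$
with the two chi-squares independent. The limit is $1-2^{-1/2}<0.3$ for $k=2$, and tends to 0 as $k$ increases. Thus we cannot take $m=0$ in the theorem for all large $n$, and exceptional sample sizes in the corollary do occur in every large dimension.

Next we adapt the first example of Stein [19, section 3]. Take simple sampling with $p=k$, and let $u$ be 0 or 1 with equal probabilities. Given $u$, let $y$ be $N(0,I)$ under $H_0$ and $N(0,(\frac12+u)I)$ under $H_1$. Then (2.3) holds with $\kappa=4$. The variance ratio for the first coordinate has a distribution free of $\theta$ and $k$. It gives a test with both probabilities of error below $0.1$ at some absolute sample size $n_0$. An invariant test based on at most $k$ observations depends almost surely on the labels alone. Hence for $\varepsilon<0.4$ the theorem requires $m>k-n_0$.

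**4. Prior distributions which conceal the coordinate system.** Call a quantity *moderate* if it is at most $(k\kappa r/\varepsilon)^C$. For the first assertion of the theorem we may assume $\varepsilon\le0.1$. It is enough to obtain (2.4) with a moderate $m$ and with $Cr\varepsilon$ on the right, since $\varepsilon$ can then be replaced by $\varepsilon/Cr$. Put
$$\eta=\varepsilon^2/(16k^2\kappa),$$
and let $H$ be a uniformly distributed $p\times p$ orthogonal matrix, independent of everything else. We describe some procedures by means of auxiliary randomization, which is understood to be integrated out.

(a) Suppose $p\le p_0$, where $p_0$ is a moderate number to be fixed in section 6. Let $\hat\Gamma=X^+X^{+\prime}/m$. If $\hat\Gamma$ is non-singular, apply $\delta$ to $(H\hat\Gamma^{-1/2}X,U)$, and otherwise take a fixed action. This is invariant, so we may compute with $\theta=I$. Since $\kappa\ge3$, the whole columns of $X^+$ then satisfy (2.3), and $\hat\Gamma$ is singular with probability at most $E\|\hat\Gamma-I\|^2\le p^2\kappa/m$. Take $m\ge p_0^2\kappa/\varepsilon$, and let $\pi_Q$ be the distribution of $H\hat\Gamma^{-1/2}$ given non-singularity.

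(b) Suppose $p\ge n+k$. Let $\pi_Q$ be the distribution of $H\operatorname{diag}(tI_k,I_{p-k})$, with $t>0$ small. The conditional distribution of $X$ is determined by that of $X'X=G'G+t^2Y'Y$. The matrix $G'G$ has a density on the symmetric $n\times n$ matrices, translation is continuous in $L^1$, and $\|Y\|$ is bounded in probability uniformly in $Q$. Thus for small $t$ we obtain (2.4) by ignoring $X$ and applying $\delta$ to a simulated matrix with $t=0$.

(c) Suppose $n-k<p<n+k$. Adjoin $2k$ of the extra observations to $X$, and let $\delta$ ignore them. Condition (2.2) persists by independence. By Jensen's inequality, (2.4) for the enlarged $Y$ implies (2.4) for the original one.

From now on we may therefore assume
$$N=n-p\ge k.$$
We shall use two facts about $\Sigma\sim W_p(q)$, $q\ge p$ (Muirhead [14, Theorems 3.2.10 and 3.2.11]). If $F$ is $p\times d$ with orthonormal columns, then

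$$(F'\Sigma^{-1}F)^{-1}\sim W_d(q-p+d).\tag{4.1}$$

Also, if $\Sigma$ is partitioned with $\Sigma_{11}$ of order $k$, then $\Sigma_{22}\sim W_{p-k}(q)$, the columns of $\Sigma_{21}$ are independent $N(0,\Sigma_{22})$ given $\Sigma_{22}$, and $\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$ is independent of both, with distribution $W_k(q-p+k)$.

We also need a bound on the effect of $\Lambda$. Let $G_0$ be a standard normal $\nu\times k$ matrix. The Kullback–Leibler divergence of $G_0\Lambda^{1/2}$ from $G_0$, for fixed $\Lambda$, is $\frac\nu2(\operatorname{tr}\Lambda-k-\log\det\Lambda)$. This is at most $\frac\nu2\|\Lambda-I\|^2$ when $\|\Lambda-I\|\le\frac12$. By Pinsker's inequality the total variation distance is at most $2\sqrt\nu\,\|\Lambda-I\|$, and this bound is trivially true for the other $\Lambda$. By (2.2),

$$E\,2\sqrt\nu\,\|\Lambda-I\|\le\varepsilon/2\qquad\text{if }\nu\le\eta n.\tag{4.2}$$

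When $Y$ has rank less than $k$, the bound exceeds 1. So (4.2) accounts for this event, and below we consider only $Y$ of rank $k$. Then $X$ has rank $p$ almost surely. Our procedures take a fixed action if it does not.

Let $O$ be a $p\times n$ matrix whose rows are an orthonormal basis of the row space of $X$, chosen as a measurable function of that space. It is an invariant statistic. Put
$$Y_0=(YY')^{-1/2}Y,\qquad V=OY_0',\qquad \Pi=VV'.$$
Then $V'V=I_k$ and $Y_0=V'O$. The projection $\Pi$, which is not observed, gives the position of the row space of $Y$ within that of $X$. Complete $V$ to an orthogonal matrix $(V,V_\perp)$ depending only on $(Y,O)$. Then

$$XO'(V,V_\perp)=\theta\begin{pmatrix}(n\Lambda)^{1/2}&0\\ G_1&G_2\end{pmatrix},\qquad G_1=GY_0',\quad G_2=GO'V_\perp.\tag{4.3}$$

**Lemma 1.** *Given $(Y,U,O)$, the matrices $G_1$ and $G_2$ are independent, $G_1$ is standard normal, and $G_2'G_2\sim W_{p-k}(n-k)$.*

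*Proof.* Fix $(Y,U)$. The standard normal matrix $G_1$ is independent of $G_\perp=G(I-Y_0'Y_0)$, which determines $O$ and $G_2$. The rows of $G_\perp$ are standard normal in a space of dimension $n-k$. So $S=G_\perp G_\perp'$ has distribution $W_{p-k}(n-k)$ and is independent of $S^{-1/2}G_\perp$. The latter determines both $O$ and the orthogonal matrix $H_0=S^{-1/2}G_\perp O'V_\perp$. Finally $G_2'G_2=H_0'SH_0$. ∎

(d) Suppose $p\le\eta n$. Let $F$ be a uniformly distributed $(n-k)\times(p-k)$ matrix with orthonormal columns, and let $\theta_2$ consist of its first $p$ rows. With $G_0$ an independent standard normal $p\times k$ matrix, let $\pi_Q$ be the distribution of
$$\theta=\big(n^{-1/2}(I-\theta_2\theta_2')^{1/2}G_0,\ \theta_2\big).$$
The right side of (4.3) becomes
$$\big((I-\theta_2\theta_2')^{1/2}G_0\Lambda^{1/2}+\theta_2G_1,\ \theta_2G_2\big).$$
The matrix $FG_2$ is invariant in distribution under rotations on the left, and its Gram matrix is $W_{p-k}(n-k)$. It is therefore standard normal, and so is $\theta_2G_2$. If $\Lambda$ is replaced by $I$, the first block is standard normal given $(\theta_2,G_2)$, so that the whole matrix is standard normal. In particular $\theta$ is almost surely non-singular. By (4.2) with $\nu=p$, we obtain (2.4) by applying $\delta$ to $(\tilde GO,U)$, where $\tilde G$ is a simulated standard normal $p\times p$ matrix.

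(e) In the remaining cases put $\nu=\min(N,\lfloor\eta n\rfloor)$. This is at least $k$ if $N\le\eta n$, and also if $p>p_0$ with $p_0$ large enough. Let $\pi_Q$ be the distribution of

$$\theta=H\operatorname{diag}\big((T_0/n)^{1/2},I_{p-k}\big),\qquad T_0\sim\frac N\nu W_k(\nu).\tag{4.4}$$

Priors which change a covariance matrix in a few directions, so as to leave an invariant likelihood ratio, were used by Kiefer and Schwartz [13] to prove admissibility. The prior (4.4) is in the same spirit.

Let $\Sigma=OX'XO'$. Given $(Y,U,O,\Sigma)$, the matrix $X$ is distributed as $H\Sigma^{1/2}O$. By (4.3), in the basis $(V,V_\perp)$,

$$\Sigma=\begin{pmatrix}T+G_1'G_1&G_1'G_2\\ G_2'G_1&G_2'G_2\end{pmatrix},\qquad T=\Lambda^{1/2}T_0\Lambda^{1/2}.\tag{4.5}$$

Since $G_2$ is square, $T=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}=(V'\Sigma^{-1}V)^{-1}$. By (4.2), replacing $T$ by $T_0$ changes the conditional distribution by at most $\varepsilon/2$ in expected total variation. Call the resulting distribution $P_\Pi$.

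If $T$ had distribution $W_k(N)$, then by Lemma 1 and the partition of the Wishart distribution, $\Sigma$ would have the distribution
$$P=W_p(n-k),$$
whatever $V$ might be. Thus the density of $P_\Pi$ with respect to $P$ is an orthogonally invariant function of $V'\Sigma^{-1}V$. In particular $P_\Pi$ depends on $V$ only through $\Pi$. Define

$$\varphi_a(\Sigma)=E_H\,\delta_a(H\Sigma^{1/2}O,U),\qquad f_a(\Pi)=\int\varphi_a\,dP_\Pi.\tag{4.6}$$

These functions are determined by the invariant data $(O,U)$, and we have shown that

$$E\sum_a\Big|E\big(f_a(\Pi)\mid Y,U\big)-\int E_\theta(\delta_a\mid Y,U)\,\pi_Q(d\theta)\Big|\le\varepsilon.\tag{4.7}$$

If $N\le\eta n$, then $\nu=N$ and $P_\Pi=P$. In that case $f_a$ does not depend on $\Pi$, and we take $\delta_a^*=f_a$. With (b) and (d), this proves the last sentence of the theorem.

There remains the case

$$p>p_0,\qquad p>\eta n,\qquad N>\eta n.\tag{4.8}$$

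Here $T_0$ has been made more variable than $W_k(N)$ in order to conceal $\Lambda$, and as a result $P_\Pi$ can depend appreciably on $\Pi$.

**5. Dependence of a procedure on the unknown subspace.** Throughout this section we assume (4.8). Then $p$, $N$ and $\nu$ can be made to exceed any given moderate number by a moderate choice of $p_0$. Our object is the following.

**Lemma 2.** *There are moderate numbers $b$ and $1/\tau$ such that, for a sufficiently large moderate $p_0$, the following holds. Let $\varphi(\Sigma)$ be any measurable function with values in $[0,1]$, and let $f(\Pi)=\int\varphi\,dP_\Pi$. There is a set $\mathcal E$ of at most $e^b$ unit vectors in $\mathbb R^p$ such that, for projections $\Pi,\tilde\Pi$ of rank $k$,*
$$\max_{u,v\in\mathcal E}|u'(\Pi-\tilde\Pi)v|\le\tau\quad\text{implies}\quad|f(\Pi)-f(\tilde\Pi)|\le C\varepsilon.$$

We begin with a crude form of the normal approximation to the Wishart distribution. Sharp results in total variation are in [3] and [9]. Let $\zeta$ denote a random symmetric $d\times d$ matrix with density proportional to $\exp(-\frac12\|\zeta\|^2)$.

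**Lemma 3.** *Let $K\ge2$, $0<\beta<\frac12$, $q\ge(dK/\beta)^C$ and $|q_1-q|\le d$. Let $T\sim W_d(q_1)$ and $z=\sqrt{q/2}\,(qT^{-1}-I)$. Then for measurable $\psi$ with $0\le\psi\le e^K$,*
$$|E\psi(z)-E\psi(\zeta)|\le\beta\,(1+E\psi(\zeta)).$$

*Proof.* The singular values of a standard normal $q_1\times d$ matrix lie within $\sqrt d+t$ of $\sqrt{q_1}$ with probability at least $1-2e^{-t^2/2}$ [4, Theorem II.13]. Also $\|\zeta\|^2$ is a chi-square with $d(d+1)/2$ degrees of freedom. Hence each of $z$ and $\zeta$ lies in the ball of radius $\rho=CdK/\beta$, except with probability at most $\beta e^{-K}/10$.

The density of $M=qT^{-1}=I+\sqrt{2/q}\,z$ is proportional to $(\det M)^{-(q_1+d+1)/2}\exp(-\frac q2\operatorname{tr}M^{-1})$. Since $\log(1+x)+(1+x)^{-1}=1+\frac12x^2+O(|x|^3)$, the logarithm of the density of $z$ on the ball is
$$\text{const}-\tfrac12\|z\|^2+O(\rho^3/\sqrt q).$$
Both distributions give the ball probability at least $1-\beta/10$. For $q$ as stated, the ratio of their densities on the ball therefore lies within $\beta/2$ of 1. The complement of the ball contributes at most $\beta/10$ to each expectation. ∎

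We now prove Lemma 2 in four steps. Put
$$\lambda=\frac{2k}{\eta\varepsilon},\qquad t_0=\Big\lceil\frac{16\lambda^4}{\varepsilon^4}\Big\rceil+1,\qquad Z=\sqrt{N/2}\,(N\Sigma^{-1}-I).$$
For a symmetric $p\times p$ matrix $B$ with $\|B\|\le\lambda$, let $\ell_B=\langle B,Z\rangle-\frac12\|B\|^2$. Let $\Phi_B$ be $e^{\ell_B}$ truncated to the interval $[e^{-K},e^K]$, where $K=C_1\lambda^2$ with $C_1$ a large absolute constant. Define
$$h(B)=E_P\,\varphi\Phi_B.$$

If $B_0,B_1,B_2$ have norm at most $\lambda$ and rank at most $kt_0$, then

$$\Big|E_P\frac{\Phi_{B_1}\Phi_{B_2}}{\Phi_{B_0}}-e^{\langle B_1-B_0,\,B_2-B_0\rangle}\Big|\le\varepsilon^2\big(1+e^{\langle B_1-B_0,\,B_2-B_0\rangle}\big).\tag{5.1}$$

To see this, choose $F$ with $3kt_0$ orthonormal columns whose span contains the ranges of the three matrices. The integrand is a function of $F'ZF$ bounded by $e^{3K}$. By (4.1) and Lemma 3 with $\beta=\varepsilon^2/3$, we may replace $F'ZF$ by $\zeta$. Without truncation the expectation would then be exactly $e^{\langle B_1-B_0,B_2-B_0\rangle}$. The truncated and untruncated integrands are both at most $\exp\sum_i|\ell_{B_i}|$, and they agree unless some $|\ell_{B_i}|>K$. By Schwarz's inequality and the normal tail bound, truncation changes the expectation by at most
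$$e^{C\lambda^2}\exp\{-(K-\lambda^2/2)^2/4\lambda^2\}.$$
This is less than $\varepsilon^2/3$ for large $C_1$, because $\lambda\ge1/\varepsilon$. Thus (5.1) holds. Taking $B_2=B_0$ gives $|E_P\Phi_{B_1}-1|\le2\varepsilon^2$.

*Step 1. The function $f$ is nearly an average of values of $h$.* Let $\sigma^2=N/\nu-1$, so that $0\le\sigma^2\le2/\eta$. Let $A$ be distributed as $\sigma\zeta$, of order $k$, independently of $\zeta$. Then $\Pr(\|A\|>\lambda)\le\varepsilon$. We claim that, for every $p\times k$ matrix $V$ with orthonormal columns,

$$\big|f(VV')-E\big[h(VAV');\,\|A\|\le\lambda\big]\big|\le C\varepsilon.\tag{5.2}$$

Both $dP_{VV'}/dP$ and $\Phi_{VAV'}$ are functions of $z=V'ZV$. We may therefore replace $\varphi$ by $\bar\varphi(z)=E_P(\varphi\mid z)$, extended to all symmetric matrices with values in $[0,1]$.

Under $P_{VV'}$ we have $z=\sqrt{N/2}\,(NT_0^{-1}-I)$. By Lemma 3 with $q=\nu$, its distribution is within $\varepsilon$ in total variation of that of $\sqrt{N/\nu}\,\zeta$, which is the distribution of $\zeta+A$. On the other hand, for fixed $A$ with $\|A\|\le\lambda$, the argument for (5.1) shows that $h(VAV')$ is within $C\varepsilon^2$ of
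$$E\,\bar\varphi(\zeta)e^{\langle A,\zeta\rangle-\|A\|^2/2}=E\bar\varphi(\zeta+A).$$
Averaging over $A$ proves (5.2).

*Step 2. The function $h$ cannot change in many nearly orthogonal directions.* Let $\mathcal B$ be the set of symmetric $p\times p$ matrices of rank at most $k$ and norm at most $\lambda$. Fix $B_0$ as in (5.1), and let $J=\lceil e^{4\lambda^2}/\varepsilon^2\rceil$. Suppose $B_1,\dots,B_J\in\mathcal B$, not necessarily distinct, satisfy

$$\langle B_i-B_0,B_j-B_0\rangle\le\varepsilon^2\qquad(i\ne j).\tag{5.3}$$

Let $\bar\Phi$ be the average of $\Phi_{B_1},\dots,\Phi_{B_J}$. Expanding the square, and using (5.1) and $\|B_i-B_0\|\le2\lambda$, we find
$$E_P\frac{(\bar\Phi-\Phi_{B_0})^2}{\Phi_{B_0}}\le e^{\varepsilon^2}+\varepsilon^2(1+e^{\varepsilon^2})+\frac{3e^{4\lambda^2}}J-2(1-2\varepsilon^2)+(1+2\varepsilon^2)\le13\varepsilon^2.$$
By Schwarz's inequality $E_P|\bar\Phi-\Phi_{B_0}|<4\varepsilon$. So the average of the $h(B_i)$ is within $4\varepsilon$ of $h(B_0)$.

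Now choose successively members of $\mathcal B$ with $h>h(B_0)+4\varepsilon$, allowing repetitions, for as long as (5.3) can be maintained. The process must stop before $J$ terms. Do the same with $h<h(B_0)-4\varepsilon$. We obtain a set $\mathcal D(B_0)\subset\mathcal B$ with fewer than $2J$ members such that, for $B\in\mathcal B$,

$$|h(B)-h(B_0)|>4\varepsilon\quad\text{implies}\quad\langle B-B_0,D-B_0\rangle>\varepsilon^2\ \text{ for some }D\in\mathcal D(B_0).\tag{5.4}$$

*Step 3. Boundedly many linear functionals control $h$.* We use the greedy approximation argument of Jones [11]. Let $s=\varepsilon^2/8\lambda^2$ and $\mathcal N_0=\{0\}$. For $t<t_0$ let
$$\mathcal N_{t+1}=\{B_0+s(D-B_0):B_0\in\mathcal N_t,\ D\in\mathcal D(B_0)\}.$$
The members of $\mathcal N_t$ have norm at most $\lambda$ and rank at most $kt$, so Step 2 applies to them. Let $\mathcal D$ be the union of all the sets $\mathcal D(B_0)$ used. It has at most $(2J)^{t_0+1}$ members. We claim that for $B,\tilde B\in\mathcal B$,

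$$\max_{D\in\mathcal D}|\langle B-\tilde B,D\rangle|\le\varepsilon^2/4\quad\text{implies}\quad|h(B)-h(\tilde B)|\le8\varepsilon.\tag{5.5}$$

The hypothesis extends to the members of each $\mathcal N_t$, which lie in the convex hull of $\mathcal D\cup\{0\}$. Suppose the conclusion fails, and let $B_0\in\mathcal N_t$ with $t<t_0$. One of $h(B),h(\tilde B)$ differs from $h(B_0)$ by more than $4\varepsilon$. In either case, (5.4) and the hypothesis give $D\in\mathcal D(B_0)$ with $\langle B-B_0,D-B_0\rangle>\varepsilon^2/2$. Then
$$\|B-B_0-s(D-B_0)\|^2\le\|B-B_0\|^2-s\varepsilon^2+4s^2\lambda^2=\|B-B_0\|^2-\frac{\varepsilon^4}{16\lambda^2}.$$
Starting from $B_0=0$ and repeating this $t_0$ times, we reach a negative squared distance. This proves (5.5).

*Step 4. Passage to projections.* For each $D\in\mathcal D$ take orthonormal eigenvectors for its non-zero eigenvalues, and let $\mathcal E$ be the set of all these vectors. The logarithm of its size is at most $b=\log k+(t_0+1)\log2J$, which is moderate.

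Let $\Pi=VV'$ and $\tilde\Pi=\tilde V\tilde V'$ satisfy the hypothesis of the lemma. Among the vectors $(V'u,\tilde V'u)\in\mathbb R^{2k}$, $u\in\mathcal E$, choose a basis of their span having the greatest volume. Let it correspond to $u_1,\dots,u_j$, where $j\le2k$. By Cramer's rule, all the other vectors have coefficients in $[-1,1]$ with respect to this basis.

Put $M=V'(u_1,\dots,u_j)$ and $\tilde M=\tilde V'(u_1,\dots,u_j)$. The entries of $M'M-\tilde M'\tilde M$ are at most $\tau$ in absolute value. Write $|M|=(M'M)^{1/2}$, and $\|\cdot\|_1$ for the trace norm. By polar decomposition, $\|\tilde MM'\|_1=\big\||\tilde M||M|\big\|_1\ge\operatorname{tr}|\tilde M||M|$. Thus, minimizing over orthogonal $k\times k$ matrices $H_0$,
$$\min_{H_0}\|M-H_0\tilde M\|^2=\|M\|^2+\|\tilde M\|^2-2\|\tilde MM'\|_1\le\big\||M|-|\tilde M|\big\|^2\le\|M'M-\tilde M'\tilde M\|_1\le j^{3/2}\tau.$$
Here we used the inequality $\|S^{1/2}-\tilde S^{1/2}\|^2\le\|S-\tilde S\|_1$ of Powers and Størmer [16], valid for positive semidefinite matrices.

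Replace $\tilde V$ by $\tilde VH_0'$, which does not change $\tilde\Pi$. Then $|V'u-\tilde V'u|\le3k^2\sqrt\tau$ for all $u\in\mathcal E$. Expanding $D$ in its eigenvectors, we obtain for $\|A\|\le\lambda$ and $D\in\mathcal D$
$$|\langle VAV'-\tilde VA\tilde V',D\rangle|\le6k^3\lambda^2\sqrt\tau.$$
Take $\tau=(\varepsilon^2/24k^3\lambda^2)^2$. By (5.5), $|h(VAV')-h(\tilde VA\tilde V')|\le8\varepsilon$ whenever $\|A\|\le\lambda$. Lemma 2 now follows from (5.2). ∎

**6. Construction of the invariant procedure.** We continue to assume (4.8). Apply Lemma 2 to each of the functions $\varphi_a$ in (4.6), and let $\mathcal E$ now be the union of the resulting sets. It has at most $re^b$ members, and

$$\max_{u,v\in\mathcal E}|u'(\Pi-\tilde\Pi)v|<\tau/2\quad\text{implies}\quad\max_a|f_a(\Pi)-f_a(\tilde\Pi)|\le C\varepsilon.\tag{6.1}$$

The set can be chosen as a measurable function of $(O,U)$. Indeed, having halved $\tau$, we may take its members from a fixed countable dense set of unit vectors. Each $f_a$ is measurable in $(O,U)$ and, by Scheffé's theorem, continuous in $\Pi$. So (6.1) need only be checked on a countable dense set of pairs, and we take the first set of the permitted size which satisfies it.

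It remains to estimate $u'\Pi v$ for $u,v\in\mathcal E$. By polarization it suffices to estimate $w'\Pi w$ for the vectors $w=\frac12(u\pm v)$. There are at most $2r^2e^{2b}$ of these, they have length at most 1, and they are determined by $(O,U)$.

Let $X_1^+,\dots,X_m^+$ be the extra observations, and put
$$\xi_i=\sqrt n\,(XO')^{-1}X_i^+.$$
These vectors are invariant, so we may compute with $\theta=I$. Given $(Y,U,G)$ they are independent and identically distributed. Let $\omega(w)$ be the conditional expectation of $(w'\xi_i)^2$. As in section 4(a), the conditional expectation of $(w'\xi_i)^4$ is at most $\kappa\,\omega(w)^2$.

Write $w_1=V'w$, $w_2=V_\perp'w$ and $x=(G_2')^{-1}w_2$. Inverting the block triangular matrix in (4.3) gives

$$\omega(w)=|\Lambda^{-1/2}(w_1-G_1'x)|^2+n|x|^2.\tag{6.2}$$

By Lemma 1 and (4.1), given $(Y,U,O)$,
$$|x|^2=|w_2|^2/\chi^2_{N+1},\qquad|G_1'x|^2=|x|^2\chi_k^2.$$

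Let $\rho=c\eta^2\tau$, with $c$ a small absolute constant. If $N\ge Ck/\rho^2$, the inequalities $|\chi^2_{N+1}/N-1|\le\rho$ and $\chi^2_k\le\rho^2N$ hold except with probability $3e^{-c\rho^2N}$. Also $\|\Lambda-I\|\le\rho$ except with probability $k^2\kappa/n\rho^2$. We now fix the moderate number $p_0$ so large that the earlier requirements on it are met, and that these inequalities hold for all our $w$ simultaneously with probability at least $1-2\varepsilon$. On that event (6.2) gives

$$\omega(w)=|w_1|^2+\frac nN|w_2|^2+O(\rho/\eta)=\frac{n|w|^2-p\,w'\Pi w}{N}+O(\rho/\eta).\tag{6.3}$$

This is the reason the extra observations help. Once they are standardized by the original sample, their second moment is about 1 along the unknown subspace and about $n/N$ orthogonally to it, whatever $Q$ may be.

We estimate $\omega(w)$ by a median of means (Nemirovsky and Yudin [15]). Divide the extra observations into $\lceil8(2b+\log(2r^2/\varepsilon))\rceil$ groups, each of size $\lceil4\kappa/\rho^2\rceil$. The total number is moderate. Let $\hat\omega(w)$ be a median of the group averages of $(w'\xi_i)^2$. By Chebyshev's inequality, each average is within $\rho\,\omega(w)$ of $\omega(w)$ with probability at least $\frac34$. By Hoeffding's inequality, the medians have this accuracy for all our $w$ with probability at least $1-\varepsilon$.

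Since $\omega(w)\le C/\eta$ on the event in (6.3), and $N/p\le1/\eta$, the quantities
$$\big(n|w|^2-N\hat\omega(w)\big)/p$$
differ from $w'\Pi w$ by at most $C\rho/\eta^2$. For small $c$ we thus have invariant estimates of all the $u'\Pi v$, $u,v\in\mathcal E$, which are correct to within $\tau/10$ with probability at least $1-3\varepsilon$.

In a fixed dense sequence of projections of rank $k$, let $\hat\Pi$ be the first which agrees with all these estimates to within $\tau/5$. If there is none, let $\hat\Pi$ be the first of the sequence. Define
$$\delta_a^*=f_a(\hat\Pi).$$
In words, we draw $\Sigma$ from $P_{\hat\Pi}$ and apply the given procedure to $(H\Sigma^{1/2}O,U)$. This depends only on $O$, $U$ and the $\xi_i$, and so it is invariant.

When the estimates have the stated accuracy, a projection of the required kind exists, and $|u'(\Pi-\hat\Pi)v|<\tau/2$ for all $u,v\in\mathcal E$. By (6.1),
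$$E\sum_a|\delta^*_a-f_a(\Pi)|\le Cr\varepsilon.$$
Together with (4.7), this gives (2.4) with $Cr\varepsilon$ on the right. As noted at the beginning of section 4, this completes the proof of the theorem.

Several questions remain. The exponent $C$ produced by the proof is large, and I do not know whether, for fixed $\kappa$, $r$ and $\varepsilon$, a number of extra observations proportional to $k$ would suffice. Nor do I know whether any are needed when $k$, $\kappa$ and $r$ are fixed and $p/n$ tends to a limit strictly between 0 and 1, since the first example of section 3 has $p=n$. Finally, the theorem does not apply to estimation of the whole covariance matrix, as in section 4 of [19], where the loss involves every direction at once.

**REFERENCES**

[1] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. Müller, "In search of non-Gaussian components of a high-dimensional distribution," *J. Mach. Learn. Res.*, Vol. 7 (2006), pp. 247–282.

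[2] J. V. Bondar and P. Milnes, "Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups," *Z. Wahrsch. Verw. Gebiete*, Vol. 57 (1981), pp. 103–128.

[3] S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz, "Testing for high-dimensional geometry in random graphs," *Random Structures Algorithms*, Vol. 49 (2016), pp. 503–532.

[4] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, 2001, pp. 317–366.

[5] M. L. Eaton and E. I. George, "Charles Stein and invariance: beginning with the Hunt–Stein theorem," *Ann. Statist.*, Vol. 49, No. 4 (2021).

[6] N. Giri and J. Kiefer, "Local and asymptotic minimax properties of multivariate tests," *Ann. Math. Statist.*, Vol. 35 (1964), pp. 21–35.

[7] N. Giri, J. Kiefer and C. Stein, "Minimax character of Hotelling's $T^2$ test in the simplest case," *Ann. Math. Statist.*, Vol. 34 (1963), pp. 1524–1535.

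[8] P. D. Hoff, "Limitations on detecting row covariance in the presence of column covariance," *J. Multivariate Anal.*, Vol. 152 (2016), pp. 249–258.

[9] T. Jiang and D. Li, "Approximation of rectangular beta-Laguerre ensembles and large deviations," *J. Theoret. Probab.*, Vol. 28 (2015), pp. 804–847.

[10] I. M. Johnstone and A. Onatski, "Testing in high-dimensional spiked models," *Ann. Statist.*, Vol. 48 (2020), pp. 1231–1254.

[11] L. K. Jones, "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training," *Ann. Statist.*, Vol. 20 (1992), pp. 608–613.

[12] J. Kiefer, "Invariance, minimax sequential estimation, and continuous time processes," *Ann. Math. Statist.*, Vol. 28 (1957), pp. 573–601.

[13] J. Kiefer and R. Schwartz, "Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems," *Ann. Math. Statist.*, Vol. 36 (1965), pp. 747–770.

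[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Comm. Math. Phys.*, Vol. 16 (1970), pp. 1–33.

[17] O. V. Salaevskii, "Minimax character of Hotelling's $T^2$ test. I," *Investigations in Classical Problems of Probability Theory and Mathematical Statistics*, Consultants Bureau, 1971.

[18] R. Schwartz, "Locally minimax tests," *Ann. Math. Statist.*, Vol. 38 (1967), pp. 340–359.

[19] C. Stein, "Some problems in multivariate analysis, Part I," Technical Report No. 6, Department of Statistics, Stanford University, 1956.
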